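# The Value of Undetectable Collisions: Minimax High-Probability Regret of Multi-player Bandits in Abruptly Changing Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $M$ players who share $N$ arms for $T$ steps. The mean rewards are piecewise constant with at most $\Upsilon$ pieces, and no gap between them is assumed. The players cannot communicate or detect collisions, and players on the same arm observe the same reward. We show that the smallest group regret that can be guaranteed with high probability is $\sqrt{\Upsilon T}+\Upsilon^{2/9}T^{5/9}$, up to factors polynomial in $N$ and $\ln T$. If collisions are forbidden, it is $\sqrt{\Upsilon T}+\Upsilon^{1/8}T^{5/8}$, and we determine the rate for every collision budget in between. Thus, for $\Upsilon=T^\nu$, the centralized rate $T^{(1+\nu)/2}$ is attainable if and only if $\nu\ge 1/5$. For $\nu<1/3$, optimal policies need polynomially many collisions, although no player ever notices one.

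## I. Introduction

Radios that share channels, or robots that share foraging sites, must find the best resources and stay out of each other's way. This is hardest when the resources change and the agents cannot exchange information.

Wei and Srivastava [1] modeled this situation as a multi-player multiarmed bandit (MAB) problem with $O(T^\nu)$ breakpoints. A player observes the reward of the arm it selects, but collects that reward only if it is alone there. Their algorithms RR-SW-UCB# and SW-DLP have expected regret $O(T^{(1+\nu)/2}\ln T)$, provided that all means stay a fixed distance apart. Under that assumption all players learn the same ranking, which coordinates them. We ask whether this rate can be achieved reliably when the assumption is dropped.

The stationary problem has a long history [2]–[5]. Many algorithms use the effect of collisions on the feedback to send messages, which gives square-root regret even for adversarial rewards [6]. No such channel exists in the model of [1]. Bubeck and Budzinski [7] and Bubeck, Budzinski and Sellke [8] showed that players with shared randomness can avoid all collisions and have *expected* regret $\tilde O(\sqrt T)$. The high-probability regret bounds in [7] require either full information or collisions that alter the feedback. Liu and Sellke [9] characterized the gap-dependent expected regret when colliding players observe independent samples. In their setting collision-free policies are optimal. Their lower bound uses this independence.

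For a single player, abruptly changing environments are well understood [10], [11]. In particular, regret $\tilde O(\sqrt{\Upsilon T})$ is attainable with high probability and without a gap [12].

We make two contributions. The first is an algorithm, Meet-and-Bisect, in which the players occasionally collide on purpose. A collision transmits nothing, but it gives all players an identical observation. The second is a matching lower bound, which holds with unlimited shared randomness and with the dependence that collisions create. Already for a stationary environment, it shows that the $\tilde O(\sqrt T)$ guarantee of [7], [8] cannot hold with high probability for any policy. The correct rate is $T^{5/9}$.

Section II states the problem and the result. Section III presents and analyzes the algorithm, and Section IV proves the lower bound. Section V illustrates the rates, and Section VI concludes.

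## II. Background & Problem Description

### A. The non-stationary multi-player MAB problem

Let $2\le M<N$. The rewards $r_i(t)\in[0,1]$ are independent, with means $\mu_i(t)$ fixed in advance. The mean vector is constant on each of at most $\Upsilon\le T$ intervals that partition $\{1,\dots,T\}$.

At time $t$, player $j$ selects an arm $s_j(t)$ and observes $r_{s_j(t)}(t)$, whether or not it is alone on that arm. Its choice may depend on $j,M,N,T,\Upsilon$, its own history, and a shared random string $\omega$ that is independent of the rewards. Private coins can be included in $\omega$.

Let $\mathcal O_i(t)$ indicate that exactly one player selects arm $i$ at time $t$. The group regret is the random variable

$$R(T)=\sum_{t=1}^T\Big(\max_{|A|=M}\sum_{i\in A}\mu_i(t)-\sum_{i=1}^N\mu_i(t)\,\mathcal O_i(t)\Big).$$

Let $K(T)$ be the number of times at which a collision occurs. A policy is *$(\rho,C)$-reliable* if, in every environment,

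$$\mathbb P\big(R(T)\le\rho\ \text{ and }\ K(T)\le C\big)\ge 1-1/T .$$

Let $R^*(T,\Upsilon,C)$ be the infimum of the $\rho$ for which such a policy exists. The budget $C=T$ imposes no restriction.

We write $a\lesssim b$ if $a\le (N\ln T)^c\,b$ for an absolute constant $c$, and $a\asymp b$ if $a\lesssim b\lesssim a$. Throughout, $T\ge N^{c_0}$ for a sufficiently large absolute constant $c_0$.

### B. The main result

**Theorem 1.** *For all $1\le\Upsilon\le T$ and $C\ge0$,*

$$R^*(T,\Upsilon,C)\ \asymp\ \Phi:=\max\Big\{\sqrt{\Upsilon T},\ \ \Upsilon^{2/9}T^{5/9},\ \ \frac{\Upsilon^{1/4}T^{5/8}}{(\Upsilon+C)^{1/8}}\Big\}.$$

The upper bound is Theorem 7, and the lower bound is Theorem 11.

Several ingredients come from earlier work. Random thresholds and a tree of partial rankings are from [7], [8]. Comparing windows of different lengths follows Lepski [13], and rechecking inferior arms at gap-dependent rates follows [11]. The obstruction along a loop of mean vectors was found in [7], and its pigeonhole form appears in [9]. Running copies of the players on a ring adapts the covering argument of Fischer, Lynch and Merritt [14].

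## III. The Meet-and-Bisect Algorithm

### A. The algorithm

Deliberate collisions maintain a rough guess $B$ of the best arms, on which the players agree exactly. Private confidence intervals are used to improve on $B$. These intervals are nested across players in a known order, which prevents all other collisions.

Set

$$C'=\min\{C,\Phi\},\qquad P=\Big\lceil\frac{2T}{C'+1}\Big\rceil,\qquad H=2^{\lfloor\log_2(T/\Phi)\rfloor},\qquad w=\frac{\Phi}{H^2}.$$

Since $\sqrt{\Upsilon T}\le\Phi\le T$, we have $1\le H\le P$, $\Upsilon H\le\sqrt{\Upsilon T}$ and $w\le T$. Also set

$$W=MN(M+1),\quad \eta=2\sqrt{\ln(NT)},\quad \kappa=(4W+2)\eta,\quad \delta(n)=\kappa\max\{H/n,\ n^{-1/2}\}.$$

**Rounds and grids.** Time is divided into *rounds* of $M^3N^2+N$ slots. In the leftover steps at the end, player $j$ selects arm $j$. All choices for a round are made at its start. Its slots are then executed cyclically, from a shared uniformly random starting slot. A sample of arm $i$ therefore has conditional mean $\bar\mu_i$, the average of $\mu_i(t)$ over the round.

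An *epoch* consists of $H^2$ rounds. The players draw a shared offset $u$ for each epoch and a shared offset $v$ for each round, independently and uniformly from $[0,w)$. Put

$$y_l=w2^{-l},\qquad G_l=u+y_l\mathbb Z,\qquad 0\le l\le S:=\lceil 2\log_2T\rceil .$$

**Meetings.** Each round has $N$ meeting slots. In rounds divisible by $P$, all players select arm $i$ in the $i$-th meeting slot. This causes at most $C$ collisions in total.

Initially $B=\{1,\dots,M\}$. After each meeting, the players look for $m\ge1$, $i\in B$ and $i'\notin B$ such that:

- the last $m$ meetings all took place after the latest change of $B$;
- over these meetings, the average of arm $i'$ exceeds that of arm $i$ by more than $2\eta/\sqrt m$.

If such a triple exists, they take the lexicographically first and replace $i$ by $i'$. All players see the same samples, so they hold the same $B$.

For a mean vector $\mu$, let $\mu_*$ be its $M$-th largest entry, and define

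$$g_i=(\mu_*-\mu_i)^+,\qquad x=\max_{i\in B,\ i'\notin B}(\mu_{i'}-\mu_i)^+,$$

$$h_i=\min\Big\{g_i,\ \min_l\max\{g_i-2y_l,\ \operatorname{dist}(\mu_i,G_l)\}\Big\}. \tag{1}$$

Here $x$ is the error of $B$, and $h_i\le g_i$ is the precision to which arm $i$ must be known. Every arm in $B$ has $g_i\le x$, and every arm with mean above $\mu_*+x$ belongs to $B$.

**Confidence intervals.** A *filter* is a pair $f=(n,m)$ of powers of two with $H\le n\le T$ and $1\le m\le n$. It divides the rounds into consecutive blocks of length $n$. Its *sampling rounds* are the multiples of $n/m$. We list the filters in nondecreasing order of $n$, preceded by a trivial filter whose interval is always $[0,1]$.

At the start of a round, each player does the following for every arm $i$ and every *slack* $\lambda\in\{-W,\dots,W\}$. Suppose that $(i,f)$ was $\lambda$-requested, as defined in (3) below, in all $m$ sampling rounds of the last completed block of $f$. Let $e$ be the average of the player's $m$ samples from those rounds, and put

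$$[a_f^\lambda,b_f^\lambda]=e\pm(2W+1-2\lambda)\,\eta/\sqrt m .$$

Otherwise put $[a_f^\lambda,b_f^\lambda]=[-\infty,\infty]$. Combine the filters, giving priority to shorter blocks:

$$L_i^\lambda=\max_f\min\Big\{a_f^\lambda,\ \min_{f'<f}b_{f'}^{-\lambda}\Big\},\qquad U_i^\lambda=\min_f\max\Big\{b_f^\lambda,\ \max_{f'<f}a_{f'}^{-\lambda}\Big\}. \tag{2}$$

Both *endpoints* lie in $[0,1]$. Let $L_*^\lambda$ be the $M$-th largest of the $L_i^\lambda$, and let

$$\hat x^\lambda=\max_{i\in B,\ i'\notin B}(L_{i'}^\lambda-U_i^\lambda)^+ .$$

Define $\hat h_i^\lambda$ by (1), with $g_i$ replaced by $(L_*^\lambda-U_i^\lambda)^+$ and the distance replaced by $\min_{\theta\in G_l}\max\{0,L_i^\lambda-\theta,\theta-U_i^\lambda\}$.

The pair $(i,(n,m))$ is *$\lambda$-requested* in the current round if

$$\hat h_i^{-\lambda}\le12\,\delta(n)\qquad\text{and}\qquad \sqrt m\le n\max\{1/H,\ \hat x^\lambda/\sqrt P\}. \tag{3}$$

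The player *probes* arm $i$, taking one sample of it, if the round is a sampling round of some $f$ for which $(i,f)$ is $W$-requested. The second condition in (3) makes the players sample faster while $B$ is poor.

**Assignment.** Order the arms with $B$ first, and otherwise by index. An assignment gives distinct arms to the *roles* $1,\dots,M$. We maintain a set $F$ of free roles and a set $\mathcal A$ of candidate arms, with $|\mathcal A|\ge|F|\ge1$. The $p$-th smallest free role always holds the $p$-th candidate. There are two moves.

- *Rejecting* arms deletes them from $\mathcal A$.
- *Accepting* a set $X\subset\mathcal A$ with $|X|<|F|$ assigns its arms permanently. Arms of $X$ that are already held stay with their holders. The others go, in order, to the largest of the remaining free roles. These roles and arms leave $F$ and $\mathcal A$.

> **Algorithm 1: ASSIGN**
>
> *Input:* intervals $[L_i,U_i]$. Initially all roles are free and all arms are candidates.
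>
> 1. Let $b$ be the smallest point of $v+w\mathbb Z$ greater than $L_*$. If some interval contains $b$, stop. Otherwise accept the arms whose intervals lie above $b$.
> 2. Let $a$ be the largest point of $G_0$ with $a\le b-w$. Reject the candidates with $U_i<a$. If the interval of a remaining candidate contains $a$, stop.
> 3. For $l=0,\dots,S$, put $\theta=a+y_l$ and do the following.
>    - If the interval of a candidate contains $\theta$, stop.
>    - Let $X$ be the set of candidates whose intervals lie above $\theta$.
>    - If $|X|<|F|$, accept $X$. Otherwise reject $\mathcal A\setminus X$ and set $a=\theta$.
>
> *Output:* the current assignment.

The moves in lines 1 and 2 are legal because $a\le L_*<b$.

**Ordinary slots.** Put $\lambda_q=-q(M+1)$. The $M^3N^2$ ordinary slots are indexed by $(j,i,q,k)$, where $j,k\le M$, $i\le N$ and $1\le q\le MN$. In this slot player $j$ has role $k$, and the other players take the remaining roles in order. The player in role $k'$ runs ASSIGN on its own intervals at slack $\lambda_q+k'$ and selects the arm of role $k'$.

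Probes are the only exception. To probe arm $i$, player $j$ finds a $q$ for which its assignments at slacks $\lambda_q$ and $\lambda_{q-1}$ coincide. Let $k$ be the role that holds $i$ in this assignment. If there is none, let $k$ be the role whose arm has the smallest $L^0$. Player $j$ then selects arm $i$ in slot $(j,i,q,k)$.

In rounds without a meeting, the meeting slots are played like a fixed ordinary slot without probes.

### B. Analysis of Meet-and-Bisect

Consider the averages of an arm over $m$ consecutive meetings, and each player's averages over the $m$ sampling rounds of a block. Let $\mathcal E$ be the event that every such average whose samples were all taken is within $\eta/\sqrt m$ of the average of $\bar\mu_i$ over the same rounds.

Whether a sample is taken is decided before its round. The Azuma–Hoeffding inequality [15] and a union bound therefore give

$$\mathbb P(\mathcal E^c)\le10N^2T^2e^{-2\eta^2}\le\frac1{2T}.$$

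Lemmas 2–6 are statements on $\mathcal E$. In them we write $\mu$ for $\bar\mu$. A *stretch* is a maximal interval of rounds on which $\mu$ and $B$ are constant.

**Lemma 2.** *There are at most $2N^2\Upsilon$ stretches. A stretch of $\ell$ rounds satisfies $x^2\ell\le18\eta^2P$.*

*Proof.* There are at most $2\Upsilon$ runs of rounds with constant $\mu$. Within a run, every change of $B$ after the first uses only meetings of that run, so it replaces an arm by a strictly better one. Hence a run contains at most $MN+2\le N^2$ stretches.

Suppose that a stretch contains $m+1\ge2$ meetings. The first $m$ caused no change, so $x\le4\eta/\sqrt m$, while $\ell\le(m+2)P$. If it contains fewer than two meetings, then $\ell\le2P$. Since $x\le1$, the bound follows. ∎

**Lemma 3.** *The algorithm is well defined, and collisions occur only at meetings.*

*Proof.* **Step 1:** We claim that, for any players $j,j'$ and slacks $\lambda<\lambda'$,

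$$L_i^{j,\lambda}\le L_i^{j',\lambda'},\qquad U_i^{j',\lambda'}\le U_i^{j,\lambda}, \tag{4}$$

and every $\lambda$-request of $j$ is a $\lambda'$-request of $j'$.

Assume this for earlier rounds. If a filter interval of $j$ at slack $\lambda$ is finite, then so is that of $j'$ at slack $\lambda'$, and both players took all the samples. Their averages differ by at most $2\eta/\sqrt m$, so the second interval lies inside the first.

Apply this inclusion to $\lambda<\lambda'$ and, with the players exchanged, to $-\lambda'<-\lambda$. By (2), we obtain (4). Both $\hat h_i$ and $\hat x$ are nondecreasing in the $L$'s and nonincreasing in the $U$'s, so (3) gives the claim about requests. For $j=j'$ the argument does not need $\mathcal E$.

If $\lambda\le0$, then $L_i^\lambda\le U_i^\lambda$. To see this, compare the $f$-term of $L_i^\lambda$ with the $f'$-term of $U_i^\lambda$. Use $a_f^\lambda\le b_f^\lambda$ if $f'=f$, use $b_{f'}^{-\lambda}\le b_{f'}^\lambda$ if $f'<f$, and use $a_f^\lambda\le a_f^{-\lambda}$ if $f'>f$.

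**Step 2:** Shrinking the intervals only prolongs the run of ASSIGN. Indeed, suppose that the larger intervals pass line 1. Fewer than $M$ of them lie above $b$ and the rest lie below $b$, so the smaller intervals give the same $b$ and the same accepted set.

In line 2 the smaller intervals reject a superset, which we regard as one further rejection. If the larger intervals do not stop there, the two rejected sets agree. Every comparison that the larger intervals resolve in line 3 is resolved identically by the smaller ones.

**Step 3:** Along any sequence of moves:

1. the arm of each role only moves later in the order;
2. if role $k$ holds an arm and role $k'$ holds it later, then $k'\le k$.

For a rejection, both properties hold because the ranks of surviving candidates cannot increase. In an acceptance, a role moves only to an unheld candidate, which comes after all held candidates. That role is larger than every role that stays free, and only free roles can later acquire the vacated arm.

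Now take roles $k<k'$ in one slot. By Steps 1 and 2, the run of the player in role $k'$ prolongs the run of the player in role $k$. By property 2, they select different arms.

**Step 4:** Consider a player's own assignments at the $MN+1$ slacks $\lambda_{MN}<\dots<\lambda_0$. By property 1, the sum of the positions of the assigned arms increases strictly whenever the assignment changes. This sum lies between $M$ and $MN$, so a suitable $q$ exists.

By (4) and property 1, every player computes this same assignment in slot $(j,i,q,k)$. Only player $j$ may deviate there, and no other player is on arm $i$. ∎

For $\alpha\ge1$, let $\Delta(\alpha)=\delta(n)$, where $n$ is the largest number in $2^{\mathbb Z}$ with $4n\le\alpha$. Then $\Delta$ is nonincreasing and $\Delta(\alpha)\le8\delta(\alpha)$.

**Lemma 4.** *Suppose that $\mu$ has been constant for $\alpha$ rounds, including the current one. Let $\phi_i=g_i$. If these rounds lie in one epoch, we may instead take $\phi_i=h_i$. With $d=\Delta(\alpha)$, every player at every slack has*

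$$|L_i-\mu_i|,\ |U_i-\mu_i|\le\max\{d,\phi_i/4\}, \tag{5}$$

$$|L_*-\mu_*|\le d,\qquad |\hat h_i-h_i|\le d+\max\{d,\phi_i/4\},\qquad |\hat x-x|\le x/4+2d. \tag{6}$$

*Proof.* **Step 1:** For any $d$, (5) implies (6). Since $\phi_i\le g_i$, arms with $\mu_i\ge\mu_*$ have $L_i\ge\mu_*-d$, and arms with $\mu_i\le\mu_*$ have $L_i\le\mu_*+d$. This gives the first bound, and the second follows from (1).

For $i\in B$ and $i'\notin B$, we have

$$U_i\ge\mu_i-x/4-d,\qquad L_{i'}\le\max\{\mu_{i'},\mu_*\}+d\le\mu_i+x+d .$$

So $\hat x\le5x/4+2d$. If $x>0$, the pair attaining $x$ has $g_{i'}=0$ and $g_i\le x$, so $\hat x\ge3x/4-2d$.

**Step 2:** Suppose that $f=(n,m)$ has $4n\le\alpha$ and that its intervals for arm $i$ are finite at all slacks. Then

$$|L_i-\mu_i|,\ |U_i-\mu_i|\le\kappa/\sqrt m . \tag{7}$$

Indeed, the last blocks of all filters up to $f$ lie within the $\alpha$ rounds, so their intervals contain $\mu_i$. By (2), $a_f^\lambda\le L_i^\lambda\le b_f^{-\lambda}$ and $a_f^{-\lambda}\le U_i^\lambda\le b_f^\lambda$, which gives (7).

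**Step 3:** We prove (5) with $d=\delta(n)$ whenever $4n\le\alpha$, by induction on $n\in2^{\mathbb Z}$. For $n<H$ it is trivial, because $\delta(n)\ge1$.

Let $n\ge H$. The claim for $n/2$ holds in the current round and throughout the last completed block of length $n$. Moreover, $\delta(n/2)\le2\delta(n)$. If $\phi_i>8\delta(n)$, this already gives (5).

Otherwise (6) gives $\hat h_i\le\phi_i+4\delta(n)\le12\delta(n)$ throughout that block. The filter $(n,m)$ with $m=\min\{n,n^2/H^2\}$ was therefore requested at all slacks. Now (7) applies, with $\kappa/\sqrt m=\delta(n)$. ∎

The next lemma shows that the private estimates are sharp whenever the common guess $B$ is poor.

**Lemma 5.** *In the $\alpha$-th round of a stretch, there is $\varepsilon\le\Delta(\alpha)$, determined by $\alpha$ and $x$, with the following properties. Arms with $g_i\le8\Delta(\alpha)$ have all endpoints within $\varepsilon$ of $\mu_i$. All other arms have $U_i<\mu_*$. Finally, either $x\le16\Delta(\alpha)$ or*

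$$x\varepsilon\lesssim\frac{\min\{H,\sqrt P\}}{\alpha}+\frac{x}{\sqrt\alpha}. \tag{8}$$

*Proof.* The claim about the other arms follows from (5). If $x\le16\Delta(\alpha)$, take $\varepsilon=\Delta(\alpha)$ and use Step 3 above.

Otherwise write $\Delta(\alpha)=\delta(n)$, where $\alpha/8<n\le\alpha/4$ and necessarily $n\ge H$. Throughout the last block of length $n$, (6) gives $\hat x\ge3x/4-4\delta(n)\ge x/2$. Let $m\le n$ be the largest power of two with

$$\sqrt m\le n\max\{1/H,\ x/(2\sqrt P)\}.$$

For arms with $g_i\le8\delta(n)$, the filter $(n,m)$ was requested at all slacks. By (7), we may take $\varepsilon=\kappa/\sqrt m$. This is at most $\delta(n)$ and satisfies (8). ∎

Let $\beta\le\alpha$ count the rounds of the current stretch that lie in the current epoch, up to and including the current round. Define

$$\chi=\mathbf 1\{\operatorname{dist}(\mu_i,v+w\mathbb Z)\le\varepsilon\text{ for some }i\},$$

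$$Y(z)=\max\{y_l:\operatorname{dist}(\mu_i,G_l)\le z\text{ for some }i\},\qquad \Gamma(z)=z+2Y(z),$$

where $\max\emptyset=0$. Call a filter $(n,m)$ *due* if the current round is one of its sampling rounds and $\sqrt m\le n\psi$, where

$$\psi=\max\big\{1/H,\ \min\{1,2x+2\Delta(\alpha)\}/\sqrt P\big\}.$$

**Lemma 6.** *Consider a round with no breakpoint inside it, and let $\Delta=\Delta(\beta)$. Its regret, excluding any meeting, is*

$$\lesssim\ \chi\,(x+w)+\Gamma(19\Delta)+\sum_{(n,m)\text{ due}}\Gamma(19\delta(n)). \tag{9}$$

*Proof.* Call a selection of $M$ distinct arms *$z$-good* if it includes all arms with mean above $\mu_*+z$ and none with mean below $\mu_*-z$. Its regret is at most $2Mz$. We ignore probes until Step 3.

**Step 1:** Every slot is $(x+3w+3\Delta)$-good.

A role that stops in line 1 selects an arm of $B$, for which $g_i\le x$. Any other role selects an arm with $U_i\ge a>\mu_*-\Delta-2w$, where $a$ is the threshold in line 2. By (5), this arm has $g_i\le3(w+\Delta)$.

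An arm with mean above $\mu_*+x+w+2\Delta$ belongs to $B$ and has $L_i>b$. Its initial holder therefore keeps it, whether or not that role passes line 1.

**Step 2:** Suppose that $\chi=0$. By Lemma 5, all roles pass line 1 with the same $b$, where $b-w<\mu_*<b$. They accept exactly the arms with mean above $b$.

Since $y_S\le1/T\le\Delta$, we have $Y(\Delta)=y_{l^*}$ for some $l^*$. If $l^*=0$, Step 1 shows that the slot is $3(w+\Delta)$-good.

Let $l^*\ge1$. Consider $l<l^*$ and $\theta\in G_l$ with $\mu_*-\theta\le2y_l$. Every arm has $|\mu_i-\theta|>\Delta$, and (1) gives $h_i\le|\mu_i-\theta|$. By (5) with $\phi=h$, every interval lies strictly on the same side of $\theta$ as its mean.

Thus all roles pass line 2. By induction, they also pass the iterations $l<l^*$ of line 3, with the following invariant at the start of iteration $l$:

- $a\in G_l$, and all candidates have means in $(a,a+2y_l)$;
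- accepted arms have larger means than the candidates, and rejected arms have smaller means.

Since $1\le|F|\le|\mathcal A|$, the invariant implies that $\mu_*$ is the mean of a candidate. So the preceding paragraph applies to $\theta=a+y_l$, and the invariant is preserved. At $l=l^*$, it shows that the slot is $2Y(\Delta)$-good.

**Step 3:** Consider a probe that replaces arm $i'$ by arm $i$. Some assigned arm has mean at most $\mu_*$, so $L^0_{i'}\le\mu_*+\Delta$ and hence $\mu_{i'}\le\mu_*+2\Delta$. The probe adds at most $g_i+2\Delta$ to the regret.

By (3) and (6), the filter $(n,m)$ that requested the probe is due, and $h_i\le16\delta(n)+3\Delta$. By (1), $g_i\le\Gamma(h_i)$. Since $\Gamma$ is nondecreasing, $g_i\le\Gamma(19\Delta)+\Gamma(19\delta(n))$. ∎

**Theorem 7.** *Meet-and-Bisect is $(\rho,C)$-reliable for some $\rho\lesssim\Phi$.*

*Proof.* On $\mathcal E$, Lemma 3 gives $K(T)\le C$. Meetings, rounds containing a breakpoint, and leftover steps cost $\lesssim T/P+\Upsilon\lesssim\Phi$. It remains to sum (9).

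Condition on all rewards and starting slots. This fixes $B$, the stretches, $x$, $\varepsilon$ and the due filters, while the offsets remain independent and uniform. We may assume that the conclusions of Lemma 2 hold, since otherwise $\mathcal E$ fails. Over the offsets,

$$\mathbb E\chi\le\min\{1,2N\varepsilon/w\},\qquad \mathbb EY(z)\le2N(S+1)z .$$

**Step 1:** Stretches and epochs cut the rounds into $\lesssim\Upsilon+T/H^2$ pieces, each of length at most $H^2$. On each piece, $\sum_\beta\Delta(\beta)\lesssim H$. The second term of (9) therefore has total expectation $\lesssim\Upsilon H+T/H\lesssim\Phi$.

**Step 2:** Fix a filter and a stretch of length $\ell$. Since $\psi$ is nonincreasing in $\alpha$, the condition $\sqrt m\le n\psi$ holds on an initial segment of the stretch. Let $\ell'$ be the length of this segment. The filter is due at most $1+\ell'm/n$ times.

On this segment, $(m/n)\delta(n)\le\kappa H\psi^2$. For $n\le H^2$ this follows from $m\le n^2\psi^2$. For $n>H^2$ it follows from $m\le n$ and $\psi\ge1/H$. The contribution of the filter is therefore

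$$\lesssim1+H\sum_{\alpha\le\ell}\psi^2\ \lesssim\ 1+\frac\ell H+\frac HP\Big(x^2\ell+\sum_{\alpha\le\ell}\min\{1,\Delta(\alpha)^2\}\Big)\ \lesssim\ \frac\ell H+H .$$

Here we used Lemma 2, the bound $\sum_\alpha\min\{1,\Delta(\alpha)^2\}\lesssim H$, and $H\le P$. There are $O(\ln^2T)$ filters, so the third term of (9) has total expectation $\lesssim\Phi$.

**Step 3:** By Lemma 5,

$$\mathbb E[\chi(x+w)]\lesssim\Delta(\alpha)+\frac1w\Big(\frac{\min\{H,\sqrt P\}}\alpha+\frac x{\sqrt\alpha}\Big).$$

The terms $\Delta(\alpha)\le\Delta(\beta)$ were summed in Step 1. Over one stretch, the bracket sums to $\lesssim\min\{H,\sqrt P\}+x\sqrt\ell$.

Over all stretches, this is $\lesssim\Upsilon\sqrt P$ by Lemma 2. By the Cauchy–Schwarz inequality it is also $\lesssim\Upsilon H+\sqrt{\Upsilon T}\lesssim\sqrt{\Upsilon T}$. Since $w\ge\Phi^3/T^2$, the remaining contribution is

$$\lesssim\frac{\min\{\Upsilon\sqrt P,\sqrt{\Upsilon T}\}}{w}\lesssim\frac{\Upsilon T^{5/2}}{\Phi^3\sqrt{\Upsilon+C'}}\le\Phi .$$

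The last inequality uses the third term of $\Phi$ if $C'=C$, and the second term if $C'=\Phi$.

**Step 4:** Let $X$ be a sum of independent variables in $[0,s]$. Then $\mathbb Ee^{X/s}\le e^{2\mathbb EX/s}$, so

$$\mathbb P\big(X>2\mathbb EX+s\ln(2T)\big)\le\frac1{2T}.$$

Apply this to the terms $\chi(x+w)$, one for each round, together with the sums of the $Y$-terms, one for each epoch. Since $Y\le w$, we may take $s\lesssim1+wH^2\lesssim\Phi$. Intersecting with $\mathcal E$ completes the proof. ∎

## IV. A Matching Lower Bound

Colliding players observe the same sample, so their choices are dependent even given $\omega$. We handle this by running many copies of the players on a ring. Each group of neighboring copies sees an almost genuine execution, but at every step some group must fail.

### A. The ring of copies

Fix a $(\rho,C)$-reliable policy. We may assume that $\rho\le MT$. The symbols $n$, $w$ and $C'$ are redefined in this section.

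Let $\mathcal Z$ be the set of Bernoulli mean vectors in which:

- arms $1,2,3$ have means in $[1/4,3/4]$, and at least two of these means are $\ge1/2$;
- $M-2$ further arms have mean $1$, and all remaining arms have mean $0$.

On $\mathcal Z$, every collision costs at least $1$. Hence, with $C'=\min\{C,\rho,T\}$, we have $\mathbb ER(T)\le\rho+M$ and $\mathbb EK(T)\le C'+1$. Put

$$n=\lfloor T/\Upsilon\rfloor,\qquad R_1=\frac{2(\rho+M)}\Upsilon,\qquad C_1=\frac{2(\Upsilon+C')}\Upsilon .$$

Consider $\Upsilon$ consecutive segments of length $n$. The last mean vector is kept until time $T$.

**Lemma 8.** *There are a segment and a choice of means on the earlier segments with the following property. For every $z\in\mathcal Z$ used on that segment, its expected regret is at most $R_1$ and its expected number of collisions is at most $C_1$. Moreover, $R_1\ge\sqrt n/32$.*

*Proof.* Choose the means segment by segment, each time maximizing over $\mathcal Z$ the expectation of

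$$\frac{\text{regret in the segment}}{\rho+M}+\frac{\text{collisions in the segment}}{C'+1}.$$

The maxima sum to at most $2$, so one of them is at most $2/\Upsilon$.

On that segment, take $(z_1,z_2,z_3)=(3/4,\,1/2,\,1/2\pm g)$ with $g=1/(8\sqrt n)$. The divergence between the two laws is at most $n\cdot\frac{16}3(2g)^2=1/3$. By Pinsker's inequality, their total variation distance is below $1/2$.

Selecting arm 3 costs at least $g$ under the minus sign, and omitting it costs at least $g$ under the plus sign. Hence $2R_1\ge gn/2$. ∎

Since $T\ge N^{c_0}$, it follows that

$$\rho\ge M,\qquad R_1\le4\rho/\Upsilon,\qquad \rho\gtrsim\sqrt{\Upsilon T}. \tag{10}$$

From now on we work on the segment given by Lemma 8. Set

$$\zeta=\frac1{220\ln T},\qquad D=\frac{\sqrt{\zeta/C_1}}{40M},\qquad w=\frac{D\sqrt{\zeta n}}{72M^{3/2}R_1},\qquad \gamma=\frac{\zeta}{64(\rho+M\sqrt n)} .$$

Then $w\le D\le1/4$.

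**The loop.** For $(a,b,c)=(1,2,3),(2,3,1),(3,1,2)$ in turn, traverse the following three legs. The nine legs form a closed loop in $\mathcal Z$.

| Leg | $(z_a,z_b,z_c)$ | Guarded arms | Stake |
|---|---|---|---|
| 1 | $(\frac12+w,\ \frac12,\ \frac12-g)$, with $g$ from $0$ to $D$ | $a$ | $w+g$ |
| 2 | $(\frac12+w-y,\ \frac12+y,\ \frac12-D)$, with $y$ from $0$ to $w$ | $a,b$ | $D$ |
| 3 | $(\frac12,\ \frac12+w,\ \frac12-g)$, with $g$ from $D$ to $0$ | $b$ | $w+g$ |

The arms of mean $1$ are also guarded, on every leg. If a guarded arm is not selected by exactly one player, the regret of that step is at least the stake. On legs 1 and 3, if $k$ players select arm $c$, the regret is at least $kg$.

Discretize legs 1 and 3 at $g=\min\{\gamma l^2,D\}$ for $l=0,1,\dots$, until $D$ is reached. Divide leg 2 into the fewest equal steps of size at most $\sqrt{\zeta/(4Mn)}$. List the resulting points cyclically as $z^1,\dots,z^J$, listing each junction once for each of its two legs.

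**The teams.** Run the real players up to the start of the segment. Then make copies $(j,p)$ of each player $j$, for $p=1,\dots,J$. Every copy has that player's memory and the same $\omega$.

For $0\le k<M$, the *team* $\sigma=(p,k)$ consists of the copies $(j,p+1)$ with $j\le k$ and the copies $(j,p)$ with $j>k$. In cyclic lexicographic order, consecutive teams differ in the copy of exactly one player.

Team $\sigma$ inherits the guarded arms and the stake $s_\sigma$ of $z^p$. Put $d_\sigma=\|z^{p+1}-z^p\|_\infty$. There are $\lesssim\sqrt T$ teams, hence at most $T/12$. Comparing $\sum_l(w+\gamma l^2)^{-1}$ with an integral gives

$$\sum_\sigma d_\sigma\le9MD,\qquad \sum_\sigma\frac1{s_\sigma}\le M\Big(\frac{18}w+\frac{10}{\sqrt{w\gamma}}+\frac{6w}D\sqrt{\frac{Mn}\zeta}\Big). \tag{11}$$

**The rewards.** At each step, join two copies if they belong to a common team and select the same arm. Call the connected components *clusters*. All members of a cluster on arm $i$ observe one independent Bernoulli bit with mean $z_i^p$, where $p$ is the smallest position in the cluster. Let $\mathbb Q$ be the resulting law.

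Let $R_\sigma$ be the accumulated regret of team $\sigma=(p,k)$, evaluated at $z^p$. Let $K_\sigma$ be its accumulated number of collisions, and put $\Lambda=\sum_\sigma d_\sigma K_\sigma$.

We *abort* the run as soon as the selections at some step make

$$R_\sigma>\rho\ \text{ for some }\sigma,\qquad\text{or}\qquad \Lambda>108MDC_1 .$$

The selections of that step are counted, but its bits are not drawn. Below, $R_\sigma$, $K_\sigma$ and $\Lambda$ denote the final values.

### B. Analysis of the ring

**Lemma 9.** *If the run is not aborted, then $\sum_\sigma R_\sigma/s_\sigma\ge n$.*

*Proof.* Suppose that at some step, in every team, each guarded arm is selected by exactly one member. Call the player that this member copies the *owner* of the arm.

Two consecutive teams that guard an arm give it the same owner. Indeed, either a copy common to both teams selects the arm, or the replaced player selects it in both teams.

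Each of the arms $1,2,3$ is guarded along a connected arc, and so is each arm of mean $1$. Each of these $M+1$ arms therefore has a single owner. Any two of them are guarded together on some leg 2, so their owners are distinct. This is impossible with $M$ players.

Hence, at every step, some team incurs regret at least its stake. ∎

**Lemma 10.** *For every team,*

$$\mathbb E_{\mathbb Q}R_\sigma\le3R_1,\qquad \mathbb E_{\mathbb Q}K_\sigma\le3C_1,\qquad \mathbb Q(R_\sigma>\rho)\le3/T .$$

*Proof.* Let $\sigma=(p,k)$. Define $\mathbb P_\sigma$ like $\mathbb Q$, except that clusters meeting $\sigma$ use the means $z^p$. Members of $\sigma$ on the same arm lie in one cluster. Under $\mathbb P_\sigma$, the team is therefore a genuine execution with means $z^p$, possibly stopped early.

Let $V$ be the sum, over all bits drawn, of the squared difference between the means of the bit under the two laws.

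**Step 1:** We show that $V\le\zeta$.

Consider a cluster on arm $i$ that meets $\sigma$. It contains a copy at position $p$ or $p+1$. Its two means therefore differ by at most $|z_i^{p+1}-z_i^p|+\xi$, where $\xi$ is the range of $z_i^{p'}$ over the positions $p'$ in the cluster.

We have $\xi\le2D$. Also, an edge between positions $p'$ and $p'+1$ is a collision in some team $(p',k')$. Since the cluster is connected, $\xi$ is at most the current increment of $\Lambda$. At most $M$ clusters meet $\sigma$, so

$$2\sum\xi^2\le2M\cdot2D\cdot108MDC_1\le\zeta/2 .$$

It remains to bound the sum of $(z_i^{p+1}-z_i^p)^2$ over the selections of the team by $\zeta/4$. On leg 2 this follows from the step size, since there are at most $Mn$ selections.

On legs 1 and 3 only arm $c$ contributes. Let $g$ be the parameter of $z^p$. The step is at most $2\sqrt{g\gamma}+\gamma$. If the team selects $c$ a total of $n_c$ times before any abort, then $gn_c\le\rho$ and $n_c\le Mn$. The sum is therefore at most

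$$8\gamma\rho+2\gamma^2Mn\le\zeta/4 .$$

**Step 2:** Consider one bit whose two means lie in $[1/4,3/4]$ and differ by $d$. Under $\mathbb Q$, its log-likelihood ratio has mean at most $6d^2$ and range at most $6|d|$. By Hoeffding's lemma [15], its moment generating function at $s\ge1$ is at most $e^{11s^2d^2}$.

The value of $d$, and whether the bit is drawn, are determined beforehand. Multiplying the conditional bounds and using $V\le\zeta$ gives

$$\mathbb E_{\mathbb Q}\big[(d\mathbb Q/d\mathbb P_\sigma)^s\big]\le e^{11s^2\zeta}.$$

With $s=1/(22\zeta)$, Markov's inequality yields $\mathbb Q(d\mathbb Q/d\mathbb P_\sigma>e)\le T^{-5}$. Thus every random variable with $0\le X\le MT$ satisfies

$$\mathbb E_{\mathbb Q}X\le e\,\mathbb E_{\mathbb P_\sigma}X+MT^{-4}.$$

Apply this to $R_\sigma$, to $K_\sigma$ and to $\mathbf 1\{R_\sigma>\rho\}$. Lemma 8 and the reliability of the policy give the three bounds. ∎

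**Theorem 11.** *Every $(\rho,C)$-reliable policy has $\rho\gtrsim\Phi$.*

*Proof.* By Lemma 10 and a union bound, some $R_\sigma$ exceeds $\rho$ with probability at most $1/4$. By Lemma 10 and (11), $\mathbb E_{\mathbb Q}\Lambda\le27MDC_1$, so $\Lambda$ exceeds its threshold with probability at most $1/4$.

The run is therefore completed with probability at least $1/2$. Taking expectations in Lemma 9 gives

$$\frac n2\le3R_1M\Big(\frac{18}w+\frac{10}{\sqrt{w\gamma}}+\frac{6w}D\sqrt{\frac{Mn}\zeta}\Big).$$

By the choice of $w$, the last term contributes exactly $n/4$.

By (10), $\gamma\asymp1/\rho$. Also $w\asymp\sqrt{n/C_1}/R_1$, and this is $\gtrsim1/\rho$ because $C_1\le6n$. Hence $1/w\lesssim\sqrt{\rho/w}$, and

$$n^2\lesssim\frac{R_1^2\rho}w\lesssim R_1^3\,\rho\,\sqrt{\frac{C_1}n}.$$

Substituting $n\asymp T/\Upsilon$, $R_1\le4\rho/\Upsilon$ and the value of $C_1$, we obtain

$$\rho^4\sqrt{\Upsilon+C'}\ \gtrsim\ \Upsilon T^{5/2}.$$

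Since $C'\le C$, this gives the third term of $\Phi$. Since $\Upsilon+C'\lesssim\rho$, it gives the second. The first is in (10). ∎

**Remark (Common versus independent samples).** Suppose instead that colliding players observe independent samples. The proof above then applies with singleton clusters, no abort on $\Lambda$, and $C_1$ replaced by $1$. It gives $\rho\gtrsim\sqrt{\Upsilon T}+\Upsilon^{1/8}T^{5/8}$ for every collision budget. Meet-and-Bisect with $C=0$ attains this rate. The entire gain from collisions is thus due to the common observation. □

## V. Illustration of the Rates

Let $\Upsilon=\lceil T^\nu\rceil$. By Theorem 1, the minimax exponent is

$$\max\Big\{\frac{1+\nu}2,\frac{5+2\nu}9\Big\}\ \text{ with collisions},\qquad \max\Big\{\frac{1+\nu}2,\frac{5+\nu}8\Big\}\ \text{ without}.$$

There are three regimes.

- For $\nu<1/5$, the rate $T^{(1+\nu)/2}$ is unattainable. The optimal rate requires as many collisions as it has regret, up to the suppressed factors.
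- For $1/5\le\nu<1/3$, the rate $T^{(1+\nu)/2}$ is attainable. A budget of about $T^{1-2\nu}$ collisions is necessary and sufficient.
- For $\nu\ge1/3$, it is attainable without collisions.

The three values of $\nu$ simulated in [1] fall into the three different regimes. The table gives exponents of $T$ computed from Theorem 1.

| $\nu$ | Rate in [1], with a gap | No gap | No gap, no collisions | Collision budget needed |
|---|---|---|---|---|
| 0 | 0.500 | 0.556 | 0.625 | 0.556 |
| 0.15 | 0.575 | 0.589 | 0.644 | 0.589 |
| 0.30 | 0.650 | 0.650 | 0.663 | 0.400 |
| 0.45 | 0.725 | 0.725 | 0.725 | none |

## VI. Conclusion and Future Directions

We determined the high-probability minimax regret of non-communicating players in an abruptly changing environment, for every number of breakpoints and every collision budget. Decentralization costs a power of $T$ exactly when $\nu<1/5$. Undetectable collisions save a power of $T$ exactly when $\nu<1/3$.

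Several questions remain. The upper bound uses shared randomness, which the algorithms of [1] do not, and it requires a bound on $\Upsilon$. Its polynomial dependence on $N$ is large and has not been optimized. It would also be useful to find the corresponding thresholds for slowly varying environments.
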